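\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amssymb, amsmath, amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\textbf{Trace Lasso: a square-root law \\ for sparse recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace Lasso penalizes a linear model by $\|X\Diag(w)\|_*$. It is meant to act like the Lasso on uncorrelated covariates and like the group Lasso on clustered ones. We ask how many observations it needs to recover $k$-sparse vectors in dimension $p$. For $k=o(p)$ and the best possible design, the answer is $(1+o(1))\sqrt{kp}$, whereas $O(k\log(p/k))$ observations suffice for the Lasso. The lower bound holds for every design, loss and regularization parameter: below $\sqrt{kp}$, and for large $k$, almost no $k$-sparse sign pattern can be selected at all. For correlated Gaussian designs with $p\gg n$, we describe the whole noisy regularization path and obtain the sharp recovery threshold of each vector. In particular, the trace Lasso does not match the group Lasso in high dimension. The cause is the rank of the empirical correlation matrix, and adding a small multiple of the identity to this matrix restores a logarithmic dependence on $p$.
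\end{abstract}

\section{Introduction}

Sparse methods are useful in high dimension because irrelevant variables cost them very little. With a suitable design, minimizing the $\ell_1$-norm recovers every $k$-sparse vector of $\R^p$ from $n=O(k\log(p/k))$ observations~\cite{candes2006}. Many penalties have been proposed to improve on the Lasso~\cite{tibshirani1996} when covariates are correlated, and one would like them to keep this property.

The trace Lasso of Grave, Obozinski and Bach~\cite{grave2011} is the norm $\Omega(w)=\|X\Diag(w)\|_*$, where $X\in\R^{n\times p}$ is the design itself. For normalized columns, it is the $\ell_1$-norm if they are orthogonal, the $\ell_2$-norm if they are identical, and the group Lasso norm~\cite{yuan2006} if they form orthogonal groups of identical vectors. On independent covariates with $p=4n$, its authors observed a slight loss compared to the Lasso, which they attributed to empirical correlations. They also proposed to prove that it loses little compared to a dedicated norm such as the group Lasso.

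In this paper, we ask what it costs, in number of observations, to read the penalty off the design. A rough computation suggests that the cost is high. The matrix $X\Diag(w)$ has rank at most $n$, so $\Omega(w)\le\sqrt n\|w\|_2$ for normalized columns. If $XX^\top\approx(p/n)I$, any response $y$ can thus be fitted by a dense vector with penalty at most about $(n/\sqrt p)\|y\|_2$. A vector with $k$ entries $\pm1$ has penalty about $k$ and a response of norm about $\sqrt k$, so it loses to the dense vector when $n<\sqrt{kp}$. We show that no choice of design avoids this obstruction, and that for Gaussian designs with independent entries there is no other one. Our contributions are as follows:

\begin{itemize}
\item In Section~\ref{sec:lower}, we prove that $(1-o(1))\sqrt{kp}$ observations are necessary for every design. The bound extends to the whole family of norms $\Omega_P$ of~\cite{grave2011}, in terms of the rank of $P$.
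\item In Section~\ref{sec:path}, we show that for correlated Gaussian designs with $p\gg n$, the trace Lasso is close to its population version, with a regularization parameter that cannot go below an explicit floor.
\item In Sections~\ref{sec:exact} and~\ref{sec:iid}, we deduce the sharp recovery threshold of each sparse vector and, for independent covariates, the exact asymptotic worst-case error under noise.
\item In Section~\ref{sec:fix}, we compare the trace Lasso with the group Lasso, and give a variant for which $O(k\log p)$ observations suffice.
\end{itemize}

\paragraph{Notations.}
The columns of $X$ are $x_1,\dots,x_p$, and those of any other matrix $M$ are $M_j$. For $T\subset\{1,\dots,p\}$, $X_T$ is the submatrix of the columns in $T$, and $w_T$ is the vector $w$ with its entries outside $T$ set to zero. We write $D_w=\Diag(w)$. The trace, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. For vectors, $\|v\|$ is the Euclidean norm and $\|v\|_\Sigma^2=v^\top\Sigma v$.

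\section{Setting and properties of the penalty}

For a matrix $P$ with $p$ nonzero columns, let $\Omega_P(w)=\|PD_w\|_*$. This norm only depends on $P^\top P$, and the trace Lasso is $\Omega=\Omega_X$. We do not require the columns to be normalized. For $\lambda>0$, we consider
\begin{equation}
\label{eq:est}
\hat w_\lambda\in\argmin_w\ \frac12\|y-Xw\|^2+\lambda\Omega(w),
\qquad\text{and}\qquad
\hat w_0\in\argmin_{w:\,Xw=y}\ \Omega(w).
\end{equation}
We say that a norm \emph{recovers} $w^*$ if $w^*$ is its unique minimizer on $\{w: Xw=Xw^*\}$.

\subsection{Related work}

The analysis in~\cite{grave2011} covers uniqueness of the solution, bounds on the dual norm and an expansion around the $\ell_1$-norm. A grouping effect was later established for subspace segmentation~\cite{lu2013}, and trace norm regularization in fixed dimension is studied in~\cite{bach2008}. We are not aware of an earlier determination of the sample size that the trace Lasso needs for sparse regression. The general theory of phase transitions~\cite{amelunxen2014} does not apply, since it requires a penalty that is independent of the design.

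The closest lower bound is due to Oymak et al.~\cite[Theorem~3.1]{oymak2015}, see also~\cite{mu2014}. It is a deterministic criterion for the failure of a norm with a small Lipschitz constant, and the computation of our introduction is an instance of it. It gives failure below $\sqrt{kp}$ for entries of equal magnitude and a design with independent Gaussian entries. However, it involves the smallest singular value of $X$, so it does not cover arbitrary designs, and it gives no positive result. Accessible sign vectors, which we use to state our lower bound, were introduced for the Lasso in~\cite{sepehri2015} and studied for other polyhedral norms in~\cite{schneider2020}.

Our result for Gaussian designs has the same form as the comparison between the Lasso and a fixed-design problem in~\cite{celentano2023}, although the regime and the proof are different. It is known for ridge regression that many weak covariates act as an additional penalty~\cite{kobak2020}, and the lava estimator~\cite{chernozhukov2017} is built as the sum of a sparse and a dense vector. We find that the trace Lasso has both features.

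\subsection{Subgradients}

For a set $T$, let $Q_T$ be the orthogonal projection onto the orthogonal complement of $\{P_j: j\in T\}$, and let $\pi_j(T)=\|Q_TP_j\|$ be the distance from $P_j$ to the span of these columns. It is nonincreasing in $T$.

\begin{proposition}
\label{prop:sub}
Let $P$ have rank $d$, let $w$ have support $S$, and let $u\in\partial\Omega_P(w)$.
\begin{itemize}
\item[(a)] For $i\in S$, we have $u_i=\sign(w_i)g_i$, where $g_i=[(D_wP^\top PD_w)^{1/2}]_{ii}/|w_i|$ and $0<g_i\le\|P_i\|$. The vector $u_S$ is also a subgradient.
\item[(b)] For distinct $i_1,\dots,i_m\in S$, we have $\prod_{t=1}^m g_{i_t}\ge\prod_{t=1}^m\pi_{i_t}(S\setminus\{i_t,\dots,i_m\})$.
\item[(c)] We have $\sum_j u_j^2/\|P_j\|^2\le d$. If $w\ne0$, then $\sum_{j\notin S}u_j^2/\pi_j(S)^2\le d-1$, where the terms with $\pi_j(S)=0$ have $u_j=0$ and are omitted.
\item[(d)] For every set $T$, we have $\Omega_P(w)\ge\Omega_P(w_T)+\|Q_TPD_w\|_*$. In particular, for $j\notin T$, $\Omega_P(w_{T\cup\{j\}})\ge\Omega_P(w_T)+\pi_j(T)|w_j|$.
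\end{itemize}
\end{proposition}

\begin{proof}
All quantities depend only on $P^\top P$, so we may assume that $P$ has $d$ rows. Let $U$ and $V$ contain the left and right singular vectors of $PD_w$ for its nonzero singular values. By the chain rule and the form of the subdifferential of the trace norm~\cite{watson1992}, we have $u_j=P_j^\top M_j$, where $M=UV^\top+W$, $U^\top W=0$, $WV=0$ and $\|W\|_{op}\le1$. Conversely, each such $W$ gives a subgradient.

Let $H=D_wP^\top PD_w$. Then $w_iu_i=[(PD_w)^\top M]_{ii}=[H^{1/2}]_{ii}$, which is positive for $i\in S$ because $H_{ii}>0$. Moreover $|u_j|\le\|P_j\|\|M_j\|$, with $\|M\|_{op}\le1$ and $\|M\|_F^2\le d$. For $j\notin S$, the $j$-th row of $V$ vanishes, so $M_j=W_j=Q_SW_j$ and $|u_j|\le\pi_j(S)\|W_j\|$. If $w\neq0$, then $W$ has rank at most $d-1$. This proves (a) and (c), the vector $u_S$ corresponding to $W=0$.

For (b), let $A=\{i_1,\dots,i_m\}$ and $\tilde H=D_wP^\top Q_{S\setminus A}PD_w$. This matrix vanishes outside $A\times A$, and $\tilde H\preceq H$. Operator monotonicity of the square root and Hadamard's inequality give
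\[
\prod_{i\in A}[H^{1/2}]_{ii}\ge\prod_{i\in A}[\tilde H^{1/2}]_{ii}\ge\det(\tilde H_{AA})^{1/2}
=\prod_{t=1}^m|w_{i_t}|\,\pi_{i_t}(S\setminus\{i_t,\dots,i_m\}),
\]
where the equality is Gram--Schmidt orthogonalization.

For (d), let $Y=PD_w$ and let $E$ be the coordinate projection on $T$. The matrix $(I-Q_T)YE+Q_TY(I-E)$ is the average of $Y$ and $(I-2Q_T)Y(2E-I)$, so its trace norm is at most $\|Y\|_*$. Its two terms are $PD_{w_T}$ and $Q_TPD_w$. They have orthogonal row spaces and orthogonal column spaces, so their trace norms add.
\end{proof}

\section{A lower bound for every design}
\label{sec:lower}

In this section, $X\in\R^{n\times p}$ is arbitrary, and $P$ may depend on $X$ in any way.

\begin{definition}
A vector $\epsilon\in\{-1,0,1\}^p$ is \emph{accessible} if $\epsilon=\sign(w)$ for some $w$ that minimizes $\Omega_P$ on $\{v: Xv=Xw\}$. We denote by $\alpha_k$ the proportion of accessible vectors among the $2^k\binom pk$ sign vectors with $k$ nonzero entries.
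\end{definition}

For any function $L$ and any $\lambda>0$, a minimizer of $L(Xw)+\lambda\Omega_P(w)$ has an accessible sign vector. A sign vector that is not accessible is therefore never selected, whatever the response, the loss and the regularization parameter.

\begin{proposition}
\label{prop:lower}
Let $P$ have rank $d$.
\begin{itemize}
\item[(a)] For all $1\le k\le p$, we have $\displaystyle\alpha_k\le\frac{n(d+k-1)}{k(p-k+1)}$.
\item[(b)] Along any sequence of pairs $(X,P)$ and integers $k$ such that $k\to\infty$, $k/p\to0$, $n/p\to0$ and $\limsup nd/(kp)<1$, we have $\alpha_k\to0$.
\end{itemize}
\end{proposition}

For the Lasso, $d=p$ and the condition $nd\ge kp$ only asks that $n\ge k$. For the trace Lasso, $d\le n$. Thus, if $k\to\infty$, $k=o(p)$ and $n\le(1-\eta)\sqrt{kp}$ for some fixed $\eta>0$, almost all $k$-sparse sign vectors are out of its reach, whatever the design.

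The proof is in Appendix~\ref{app:lower}. The difficulty is that correlations within the support make the penalty cheaper, possibly by a large factor. We handle this by dividing each column by its distance to the span of the other selected columns, and averaging the leverage scores of the rescaled designs.

\section{Approximation by the population trace Lasso}

We now assume that the rows of $X$ are independent with distribution $\mathcal N(0,\Sigma/n)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$. The identity, block-diagonal and Toeplitz covariances used in the experiments of~\cite{grave2011} satisfy this assumption with $K$ independent of $p$. The response is $y=Xw^*+\sigma\xi$, where $\xi\sim\mathcal N(0,I_n)$ is independent of $X$, and $w^*$ has $k$ nonzero entries.

\subsection{The regularization path}
\label{sec:path}

Let $\omega=\Omega_{\Sigma^{1/2}}$ be the norm built from the true correlations. For $\tau\ge0$, we define
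\[
\bar w_\tau=\argmin_v\ \frac12\|v-w^*\|_\Sigma^2+\tau\omega(v),
\qquad
\Phi(\tau)=\|w^*-\bar w_\tau\|_\Sigma^2+n\sigma^2 .
\]

\begin{definition}
The \emph{effective sparsity} of $w^*$ is $k_\Sigma(w^*)=\min\{u^\top\Sigma^{-1}u : u\in\partial\omega(w^*)\}$.
\end{definition}

Up to normalization, this is the square of the large signal bias~\cite{bellec2018} of $\omega$. For $P=\Sigma^{1/2}$, Proposition~\ref{prop:sub}(a,b) gives $K^{-1/2}\le g_i\le1$. Hence $k/K^2\le k_\Sigma(w^*)\le Kk$, and $k_I(w^*)=k$. For $\tau>0$, the vector $\Sigma(w^*-\bar w_\tau)/\tau$ belongs to $\partial\omega(\bar w_\tau)$, so that
\begin{equation}
\label{eq:bias}
\|w^*-\bar w_\tau\|_\Sigma^2\le\tau\big(\omega(w^*)-\omega(\bar w_\tau)\big)\le\tau\sqrt{k_\Sigma(w^*)}\,\|w^*-\bar w_\tau\|_\Sigma .
\end{equation}
The entries of this subgradient on the support of $\bar w_\tau$ are at least $K^{-1/2}$ in absolute value. Therefore $\bar w_\tau$ has few nonzero entries:
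\begin{equation}
\label{eq:supp}
|\supp\bar w_\tau|\le K^2\|w^*-\bar w_\tau\|_\Sigma^2/\tau^2\le K^3k .
\end{equation}

We set $\kappa=n^2/p$ and $s=\lfloor n(n/p)^{1/4}\rfloor$. The critical sparsity will be $\kappa$, which is much smaller than $s$ in the range considered below.

\begin{proposition}
\label{prop:path}
For all $K\ge1$ and $\eta\in(0,1)$, there exist $R,c>0$ such that, if $Rn\le p\le n^3$, the following holds with probability at least $1-e^{-cn}$. For every $w^*$ with $k\le s$, all $\sigma\ge0$ and $\lambda\ge0$, and every solution $\hat w_\lambda$ of Eq.~\eqref{eq:est}, there exists $\tau\ge\lambda$ such that:
\begin{itemize}
\item[(i)] $\|\hat w_\lambda-\bar w_\tau\|_\Sigma^2\le\eta\,\Phi(\tau)$;
\item[(ii)] $\Phi(\tau)\le(1+\eta)\kappa\tau^2$;
\item[(iii)] if $\tau>\lambda$, then $\Phi(\tau)\ge(1-\eta)\kappa\tau^2$;
\item[(iv)] if $\tau=0$, then $k_\Sigma(w^*)\le(1+\eta)\kappa$.
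\end{itemize}
\end{proposition}

By (i), the trace Lasso does adapt to the true correlations, since it behaves like an estimator penalized by $\omega$. However, the user does not fully control the amount of regularization. Up to the factors $1\pm\eta$, the effective parameter $\tau$ equals $\lambda$ when $\Phi(\lambda)\le\kappa\lambda^2$, and otherwise it solves $\Phi(\tau)=\kappa\tau^2$, however small $\lambda$ is.

The proof is in Appendices~\ref{app:gauss} and~\ref{app:path}. It splits the solution into its largest entries and a remainder $b$, and shows that the remainder pays a penalty close to $\sqrt\kappa\|Xb\|$.

\subsection{Exact recovery}
\label{sec:exact}

\begin{proposition}
\label{prop:exact}
On the event of Proposition~\ref{prop:path}, the trace Lasso recovers every $w^*$ such that $k\le s$ and $k_\Sigma(w^*)<(1-\eta)n^2/p$. It recovers no $w^*$ such that $k\le s$ and $k_\Sigma(w^*)>(1+\eta)n^2/p$.
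\end{proposition}

\begin{proof}
Take $\sigma=\lambda=0$. By Eq.~\eqref{eq:bias}, $\Phi(\tau)\le k_\Sigma(w^*)\tau^2$. In the first case, (iii) thus forces $\tau=0$, and (i) shows that every solution equals $w^*$. Conversely, if $w^*$ is a solution, then (i) reads $\Phi(\tau)\le\eta\Phi(\tau)$. So $\Phi(\tau)=0$, (iii) gives $\tau=0$, and (iv) applies.
\end{proof}

Together with Section~\ref{sec:lower}, this gives the square-root law.

\begin{proposition}
\label{prop:law}
Let $n^*(k,p)$ be the smallest $n$ for which there is a design $X\in\R^{n\times p}$ such that the trace Lasso recovers all $k$-sparse vectors. As $k/p\to0$,
\[
n^*(k,p)=(1+o(1))\sqrt{kp}.
\]
\end{proposition}

\begin{proof}
Such a design has $\alpha_k=1$, so Proposition~\ref{prop:lower}(a) gives $n+k\ge\sqrt{k(p-k)}$, where $k=o(\sqrt{kp})$. Conversely, fix $\eta\in(0,1)$ and let $n=\lceil\sqrt{kp}/(1-\eta)\rceil$. Then $p\le n^2$ and $p/n\to\infty$, so Proposition~\ref{prop:exact} eventually applies with $\Sigma=I$.
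\end{proof}

\subsection{Independent covariates}
\label{sec:iid}

When $\Sigma=I$, $\omega$ is the $\ell_1$-norm, $\bar w_\tau$ is obtained by soft-thresholding $w^*$ at level $\tau$, and $\Phi(\tau)=\sum_i\min(|w_i^*|,\tau)^2+n\sigma^2$.

\begin{proposition}
\label{prop:iid}
Let $\Sigma=I$.
\begin{itemize}
\item[(a)] On the event of Proposition~\ref{prop:path}, if $w^*\in\{-1,0,1\}^p$ and $(1+\eta)\kappa<k\le s$, then $\|\hat w_\lambda\|^2\le\eta(\|w^*\|^2+n\sigma^2)$ for all $\lambda\ge0$.
\item[(b)] If $\sigma>0$, $p/n\to\infty$ and $kp/n^2\to\gamma\in(0,1)$, then, in probability,
\[
\sup_{w^*\ k\text{-sparse}}\ \inf_{\lambda\ge0}\ \frac{\|\hat w_\lambda-w^*\|^2}{n\sigma^2}\longrightarrow\frac{\gamma}{1-\gamma}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) By (iv), $\tau>0$. By (ii), $k\min(1,\tau^2)\le(1+\eta)\kappa\tau^2$, which forces $\tau>1$. Thus $\bar w_\tau=0$, and (i) is the claim.

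(b) Fix $\eta<1-\gamma$ and let $b=\|w^*-\bar w_\tau\|$, so that $b^2\le k\tau^2$. By (i), $\|\hat w_\lambda-w^*\|$ differs from $b$ by at most $\sqrt\eta\,(b+\sigma\sqrt n)$. For $\lambda=0$, (ii) gives $\tau>0$, and (iii) gives $b^2\le kn\sigma^2/((1-\eta)\kappa-k)$. Conversely, let $w^*$ have $k$ entries equal to a large number $z$. For any $\lambda$, either $b^2=kz^2$, or $b^2=k\tau^2$ and (ii) gives $b^2\ge kn\sigma^2/((1+\eta)\kappa-k)$. The result follows since $\eta$ is arbitrary.
\end{proof}

Without noise, the transition for entries of equal magnitude is thus abrupt: as $k$ crosses $n^2/p$, the estimate goes from $w^*$ to a vector of negligible norm. With noise, and in the regime of (b), the worst-case squared error is of order $\sigma^2kp/n$ even with the best $\lambda$. That of the Lasso is of order $\sigma^2k\log(p/k)$~\cite{bellec2018slope}.

\section{The group Lasso and a full-rank variant}
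\label{sec:fix}

Let $\Sigma$ be block diagonal, with $q\times q$ blocks $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ and $0\le\rho<1$. Let $w^*$ be constant and nonzero on each of $m$ blocks, and zero elsewhere. On its support, $g_i=[\Sigma^{1/2}]_{ii}=\big(\sqrt{1+(q-1)\rho}+(q-1)\sqrt{1-\rho}\big)/q$, and so
\[
k_\Sigma(w^*)=\frac{mq\,g_i^2}{1+(q-1)\rho}=\frac mq\left(1+(q-1)\sqrt{\frac{1-\rho}{1+(q-1)\rho}}\right)^2 .
\]
For the values $q=8$ and $\rho=0.8$ of~\cite{grave2011}, this is about $0.615\,m$. A cluster of eight variables counts for less than one isolated variable, which measures the benefit of adaptivity. The trace Lasso nevertheless needs about $\sqrt{0.615\,mp}$ observations when $m=o(p)$, while the next proposition shows that $O(m\log p)$ suffice for the group Lasso. In terms of sample size, the guarantee proposed in the conclusion of~\cite{grave2011} therefore fails in high dimension.

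By Proposition~\ref{prop:lower}, a remedy within the family $\Omega_P$ must increase the rank of $P$. The simplest one is to shrink the empirical covariance towards the identity, as is usual in covariance estimation~\cite{ledoit2004}.

\begin{proposition}
\label{prop:fix}
There are universal constants $C,c>0$ such that the following holds. Let $X$ be as in Section~4, $p\ge2$, $\beta\in(0,1]$ and $n\ge CKk\log(p)/\beta$. With probability at least $1-Ce^{-cn}$, the norm $\Omega_P$ with $P^\top P=X^\top X+\beta I$ recovers all $k$-sparse vectors. On the same event, the group Lasso with groups of size at most $1/\beta$ recovers all vectors supported on a union of groups with at most $k$ variables in total.
\end{proposition}

\begin{proof}
By~\cite[Theorem~1]{raskutti2010}, with the required probability, $\|Xh\|\ge\frac14\|h\|_\Sigma-9\sqrt{\log(p)/n}\,\|h\|_1$ for all $h$. By a union bound, we may also assume that $\|x_j\|^2\le3$, hence $\|P_j\|\le2$, for all $j$. Let $h\ne0$ satisfy $Xh=0$, and let $|S|\le k$. Then
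\[
\|h_S\|_1\le\sqrt k\,\|h\|\le36\sqrt{Kk\log(p)/n}\,\|h\|_1\le\tfrac14\sqrt\beta\,\|h\|_1,
\]
so $\|h_S\|_1\le\frac13\sqrt\beta\|h_{S^c}\|_1$ and $h_{S^c}\neq0$. Since $\pi_j(T)\ge\sqrt\beta$ for $j\notin T$, Proposition~\ref{prop:sub}(d) gives, for $w^*$ supported on $S$,
\[
\Omega_P(w^*+h)\ge\Omega_P(w^*)-2\|h_S\|_1+\sqrt\beta\,\|h_{S^c}\|_1>\Omega_P(w^*).
\]
The group Lasso norm satisfies the same inequalities when $S$ is a union of groups.
\end{proof}

The parameter $\beta$ can be as small as a constant times $Kk\log(p)/n$. On a support such that $X_S^\top X_S\succeq I/(2K)$, we have $\Omega\le\Omega_P\le\sqrt{1+2K\beta}\,\Omega$. The modification thus leaves the penalty of sparse vectors almost unchanged.

\section{Conclusion}

We have shown that the trace Lasso needs $\sqrt{kp}$ observations to recover all $k$-sparse vectors, and that Gaussian designs attain this bound, including its constant. It adapts to the true correlations as intended, but the rank of the empirical correlation matrix makes dense vectors too cheap, and this imposes a minimal amount of shrinkage. Our description of the path requires $p/n$ to be large and $\Sigma$ to be well conditioned. We leave open the exact transition curve when $p/n$ is fixed, and the threshold for covariances with unbounded spectrum, such as factor models.

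\appendix

\section{Proof of proposition~\ref{prop:lower}}
\label{app:lower}

For each accessible $\epsilon$ with support $S$ of size $k$, we fix a vector $w$ as in the definition, and a Lagrange multiplier $\nu\in\R^n$ such that $X^\top\nu\in\partial\Omega_P(w)$. By Proposition~\ref{prop:sub}(a), $g_i=\epsilon_ix_i^\top\nu>0$ for $i\in S$.

We replace each distance $\pi_j(T)$, $j\notin T$, by $\max(\pi_j(T),\pi_0)$, where $\pi_0>0$. Only finitely many vectors $w$ are involved, so Proposition~\ref{prop:sub}(b) remains true for all of them if $\pi_0$ is small enough. The distances are now positive and still nonincreasing in $T$. Define the linear map
\[
L_Sv=\big(x_j^\top v/\pi_j(S)\big)_{j\notin S}.
\]
By Proposition~\ref{prop:sub}(c), we have $\|L_S\nu\|^2\le d-1$.

\subsection{Leverage scores}

For a set $T$, consider the matrix with columns $x_j/\pi_j(T)$, $j\notin T$, and let $\ell_j(T)\in[0,1]$ be the diagonal entries of the orthogonal projection onto its row space. They sum to at most $n$. Hence, if $|T|\le k-1$, their average over $j\notin T$ is at most
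\[
\theta=\frac n{p-k+1}.
\]

Let $S$ be the support of an accessible vector and let $i\in S$, so that $x_i\neq0$. Define $a_i=\min\{\|L_Sv\| : x_i^\top v=1\}$. Since $a_i|x_i^\top v|\le\|L_Sv\|$ for all $v$, there is a vector $c_i$ such that $\|c_i\|\le1$ and $a_ix_i=L_S^\top c_i$. Both $a_i$ and $c_i$ depend on $S$ but not on the signs, and
\begin{equation}
\label{eq:rep}
a_ig_i=\epsilon_i\,c_i^\top L_S\nu .
\end{equation}

Now let $T\subset S\setminus\{i\}$ and $Z=\sum_{j\in S\setminus T}\ell_j(T)$. For any $v$, the vector $f=(x_j^\top v/\pi_j(T))_{j\notin T}$ lies in the row space above, so $f_j^2\le\ell_j(T)\|f\|^2$. It follows that $(1-Z)\|f\|^2\le\sum_{j\notin S}f_j^2\le\|L_Sv\|^2$, and then that $(1-Z)f_i^2\le\ell_i(T)\|L_Sv\|^2$. Choosing the vector $v$ that defines $a_i$, we get
\begin{equation}
\label{eq:lev}
a_i^2\,\pi_i(T)^2\,\ell_i(T)\ge1-\sum_{j\in S\setminus T}\ell_j(T).
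\end{equation}

We write $\alpha=\alpha_k$, and $\alpha_S$ for the proportion of accessible vectors among the $2^k$ sign vectors with support $S$.

\subsection{Proof of (a)}

Fix $S$ with $\alpha_S>0$ and let $\ell_i=\ell_i(S\setminus\{i\})$. Since $g_i\ge\pi_i(S\setminus\{i\})$, Eq.~\eqref{eq:lev} gives $1-\ell_i\le\sqrt{\ell_i(1-\ell_i)}\,a_ig_i$. Let $z(\epsilon)=\sum_{i\in S}\epsilon_i\sqrt{\ell_i(1-\ell_i)}\,c_i$. Summing over $i$ and using Eq.~\eqref{eq:rep}, we see that every accessible $\epsilon$ with support $S$ satisfies
\[
k\le\sum_{i\in S}\ell_i+\sqrt{d-1}\,\|z(\epsilon)\|\le\sqrt{k+d-1}\,\Big(\sum_{i\in S}\ell_i^2+\|z(\epsilon)\|^2\Big)^{1/2}.
\]
The average of $\|z(\epsilon)\|^2$ over all $2^k$ signs is at most $\sum_i\ell_i(1-\ell_i)$. By Markov's inequality,
\[
\alpha_S\le\frac{k+d-1}{k^2}\sum_{i\in S}\ell_i(S\setminus\{i\}),
\]
and this also holds when $\alpha_S=0$. If $S$ is uniform and $i$ is uniform in $S$, then, given $T=S\setminus\{i\}$, the index $i$ is uniform outside $T$. The average of the sum over $S$ is thus at most $k\theta$, which proves~(a).

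\subsection{Proof of (b)}

Assume that $\alpha>0$, and fix $m\le k$. Draw $\epsilon$ uniformly among the sign vectors with $k$ nonzero entries, then draw distinct indices $i_1,\dots,i_m$ uniformly in its support $S$. Let $T_t=S\setminus\{i_t,\dots,i_m\}$ and
\[
\Lambda=\prod_{t=1}^m\ell_{i_t}(T_t),\qquad Z_*=\max_{t\le m}\sum_{j\in S\setminus T_t}\ell_j(T_t).
\]
Given $T_1,\dots,T_t$, each of $i_t,\dots,i_m$ is uniform outside $T_t$. Hence $\E\Lambda\le\theta^m$ and $\E Z_*\le m^2\theta$. Let $\E'$ denote expectation conditional on $\epsilon$ being accessible. Then $\E'\Lambda\le\theta^m/\alpha$ and $\E'Z_*\le m^2\theta/\alpha$. For accessible $\epsilon$, Eq.~\eqref{eq:lev} and Proposition~\ref{prop:sub}(b) give
\begin{equation}
\label{eq:prod}
\Lambda\prod_{t=1}^m(a_{i_t}g_{i_t})^2\ge\max(1-Z_*,0)^m .
\end{equation}

We next show that the conditioning creates little bias in the signs. For $i\in S$, let $\mu_i=\E'[\epsilon_i\mid S,(\epsilon_j)_{j<i}]$. Given $S$, the conditional distribution of $\epsilon$ has entropy $k\log2+\log\alpha_S$, and a sign with mean $\mu$ has entropy at most $\log2-\mu^2/2$. The chain rule for entropy gives $\E'[\sum_{i\in S}\mu_i^2\mid S]\le2\log(1/\alpha_S)\le2/\alpha_S$. Since $\E'[1/\alpha_S]\le1/\alpha$, and each $i_t$ is uniform in $S$ given $\epsilon$, the variable $\mu_*=\max_t|\mu_{i_t}|$ satisfies $\E'\mu_*\le\sqrt{2m/(k\alpha)}$.

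Given $S$, the variables $\epsilon_i-\mu_i$ are martingale differences with variance at most one, and the vectors $c_i$ are fixed. By Eq.~\eqref{eq:rep},
\[
\E'\sum_{i\in S}(1-\mu_i\epsilon_i)a_ig_i=\E'\Big[\Big(\sum_{i\in S}(\epsilon_i-\mu_i)c_i\Big)^\top L_S\nu\Big]\le\sqrt{kd}.
\]
The terms of the first sum are nonnegative. Let $Y$ be the geometric mean of those indexed by $i_1,\dots,i_m$. It is at most their arithmetic mean, so $\E'Y\le\sqrt{d/k}$. By Eq.~\eqref{eq:prod},
\[
\big(Y\Lambda^{1/(2m)}\big)^{1/2}\ge(1-\mu_*)^{1/2}\max(1-Z_*,0)^{1/4}\ge1-\mu_*-Z_* .
\]
Taking expectations, and using the Cauchy--Schwarz and Jensen inequalities, we obtain
\[
\Big(\frac{d\theta}k\Big)^{1/4}\alpha^{-1/(4m)}\ge1-\sqrt{\frac{2m}{k\alpha}}-\frac{m^2\theta}\alpha .
\]
Under the assumptions of (b), $\theta\to0$ and $\gamma=\limsup d\theta/k<1$. If $\alpha\ge\alpha_0>0$ along a subsequence, passing to the limit with $m$ fixed gives $\alpha_0\le\gamma^m$. This cannot hold for all $m$, so $\alpha\to0$. \qed

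\section{Properties of Gaussian designs}
\label{app:gauss}

In this appendix and the next, $C$ denotes constants that depend only on $K$. We first choose $\delta>0$ small enough in terms of $K$ and $\eta$, and then $R$ large enough in terms of $K$ and $\delta$. Let $r=p/n\in[R,n^2]$, so that $\kappa=n/r$ and $\kappa/s\le2r^{-3/4}$. We call a set of indices \emph{small} if it has at most $nr^{-1/8}$ elements. For $R$ large, all sets with at most $Cs/\delta$ elements are small.

\subsection{Concentration}

\begin{proposition}
\label{prop:conc}
With probability at least $1-e^{-cn}$, where $c>0$ depends on $K$ and $\delta$:
\begin{itemize}
\item[(G1)] for all $v\in\R^p$ with small support and all $\sigma\in\R$,
\[
\big|\,\|Xv+\sigma\xi\|^2-(\|v\|_\Sigma^2+n\sigma^2)\big|\le\delta(\|v\|_\Sigma^2+n\sigma^2);
\]
\item[(G2)] $(1-\delta)rI\preceq XX^\top\preceq(1+\delta)rI$;
\item[(G3)] for all orthonormal $v,v'\in\R^n$, $\ \kappa\sum_j\min\{(x_j^\top v)^2,2K/s\}\,(x_j^\top v')^2\le1+\delta$.
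\end{itemize}
\end{proposition}

Property (G1) implies that $\|x_j\|^2\in[1-\delta,1+\delta]$, and that $\|X_E\|_{op}^2\le2K$ for small $E$. In particular,
\begin{equation}
\label{eq:few}
\text{for every $v\in\R^n$, fewer than $s$ indices satisfy } (x_j^\top v)^2>2K\|v\|^2/s .
\end{equation}

\begin{proof}
Let $m=\lfloor nr^{-1/8}\rfloor$. For $|E|=m$, the matrix $[X_E\Sigma_{EE}^{-1/2},\,\xi/\sqrt n]$ has independent $\mathcal N(0,1/n)$ entries. Its singular values are within $\sqrt{(m+1)/n}+x$ of $1$ with probability at least $1-2e^{-nx^2/2}$~\cite{davidson2001}. There are at most $\exp(nr^{-1/8}\log(2er^{9/8}))$ such sets, so (G1) follows with $x=\delta/6$.

Below, $c'>0$ denotes constants that depend on $K$ and $\delta$. For a unit vector $v$, the vector $z=\sqrt nX^\top v$ has distribution $\mathcal N(0,\Sigma)$. By Bernstein's inequality, $|\|z\|^2/p-1|\le\delta/4$ with probability at least $1-2e^{-c'p}$. The sphere has a $1/4$-net with at most $9^n$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net~\cite{vershynin2018}. This gives (G2).

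Let $F(v,v')^2$ be the left-hand side of (G3). For a fixed orthonormal pair, $z$ and $z'=\sqrt nX^\top v'$ are independent, and
\[
F^2=\frac1p\sum_j\min\{z_j^2,2Kn/s\}\,z_j'^2,\qquad\text{with } 2Kn/s\le4Kr^{1/4}.
\]
Given $z$, $F$ is a $2Kr^{1/8}p^{-1/2}$-Lipschitz function of the standard Gaussian vector $\Sigma^{-1/2}z'$, and its mean is at most $\|z\|/\sqrt p$. By Gaussian concentration, $F\le1+\delta/4$ with probability at least $1-3\exp(-c'nr^{3/4})$. The set of orthonormal pairs, with the maximum of the two Euclidean distances, has an $r^{-1/2}$-net with at most $(9r)^n$ points. For $R$ large, the bound holds on the whole net with probability at least $1-e^{-n}$.

To extend it to all pairs, assume (G1) and (G2), and let $\|e\|\le r^{-1/2}$. By the triangle inequality, adding $e$ to $v'$ changes $F$ by at most $(\kappa(2K/s)\|X^\top e\|^2)^{1/2}\le C\sqrt{\kappa/s}$. Adding $e$ to $v$ changes $F$ by at most the square root of
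\[
\kappa\sum_j\min\{(x_j^\top e)^2,2K/s\}\,(x_j^\top v')^2 .
\]
By Eq.~\eqref{eq:few}, fewer than $s$ indices have $(x_j^\top e)^2>2K/(rs)$, and they contribute at most $\kappa(2K/s)\cdot2K$. The others contribute at most $\kappa(2K/(rs))\cdot2r$. Thus $F\le1+\delta/4+C\sqrt{\kappa/s}$ for all pairs, which gives (G3).
\end{proof}

From now on, we assume (G1)--(G3), and all arguments are deterministic. The projections $Q_T$ and the distances $\pi_j(T)$ refer to $P=X$.

\subsection{The penalty on sparse and on dense vectors}

\begin{proposition}
\label{prop:sparse}
If $v$ and $v'$ are supported in the same small set $E$, then
\[
\big|(\Omega(v)-\Omega(v'))-(\omega(v)-\omega(v'))\big|\le\delta\|v-v'\|_1 .
\]
\end{proposition}

\begin{proof}
By (G1), $(1-\delta)\Sigma_{EE}\preceq X_E^\top X_E\preceq(1+\delta)\Sigma_{EE}$. Restricted to $\R^E$, both norms are smooth outside the coordinate hyperplanes, with partial derivatives given by Proposition~\ref{prop:sub}(a). By operator monotonicity of the square root, the ratio of their $i$-th partial derivatives lies in $[\sqrt{1-\delta},\sqrt{1+\delta}]$. Those of $\omega$ are bounded by $1$, so those of $\Omega-\omega$ are bounded by $\delta$. We integrate along the segment when $v$ and $v'$ have no zero entry in $E$, and conclude by continuity.
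\end{proof}

\begin{proposition}
\label{prop:dense}
Let $|J|\le2s$, $b\in\R^p$ and $N=\|Q_JXD_b\|_*$. Then
\begin{align}
\sqrt\kappa\,\|Xb\|&\le(1+C\delta)N+C\sqrt{\kappa s/\delta}\,\|b\|_\infty,\label{eq:K1}\\
\|b\|^2&\le C\sqrt r\,N\|b\|_\infty+C(s/\delta)\|b\|_\infty^2 .\label{eq:K2}
\end{align}
\end{proposition}

\begin{proof}
Let $v$ be a unit vector such that $v^\top Xb=\|Xb\|$. Let $Q$ be the projection onto the orthogonal complement of $v$ and of the columns of $X_J$. Since $I-Q$ has rank at most $3s$, the sum of $\|(I-Q)x_j\|^2$ over any small set is at most $6Ks$. So at most $6Ks/\delta$ indices satisfy $\|(I-Q)x_j\|^2>\delta$. Let $E$ consist of these indices and of those such that $(x_j^\top v)^2>2K/s$. By Eq.~\eqref{eq:few}, $|E|\le7Ks/\delta$. For $j\notin E$, we have $\|Qx_j\|^2\ge1-2\delta$.

Let $M$ have columns $M_j=(x_j^\top v)\,Qx_j/\|Qx_j\|^2$ for $j\notin E$, and $M_j=0$ for $j\in E$. Applying (G3) to the unit vectors $v'$ in the range of $Q$, we get $\|M\|_{op}\le(1+C\delta)/\sqrt\kappa$. Since $Q_JM=M$,
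\[
\|Xb\|=\tr(M^\top Q_JXD_b)+v^\top Xb_E\le\|M\|_{op}N+\sqrt{2K|E|}\,\|b\|_\infty,
\]
which is Eq.~\eqref{eq:K1}. Eq.~\eqref{eq:K2} follows from $\|b_E\|^2\le|E|\|b\|_\infty^2$, from (G2), and from
\[
(1-2\delta)\|b_{E^c}\|^2\le\|Q_JXD_b\|_F^2\le N\,\|X\|_{op}\|b\|_\infty .\qedhere
\]
\end{proof}

\section{Proof of proposition~\ref{prop:path}}
\label{app:path}

Let $\hat w=\hat w_\lambda$. For $\lambda=0$, the problem is feasible by (G2). For every $\lambda\ge0$, the optimality conditions give $\nu\in\R^n$ such that
\[
y-X\hat w=\lambda\nu,\qquad u=X^\top\nu\in\partial\Omega(\hat w).
\]
Since $\Omega$ is a norm, $u^\top\hat w=\Omega(\hat w)$, and $u^\top v\le\Omega(v)$ for all $v$. Proposition~\ref{prop:sub}(c) gives $\|u\|^2\le(1+\delta)n$, so by (G2),
\begin{equation}
\label{eq:nu}
\|\nu\|\le(1+C\delta)\sqrt\kappa .
\end{equation}

\subsection{The dense part of the solution}

Let $J_0$ index $s$ largest entries of $\hat w$ in absolute value, and let $J=J_0\cup\supp w^*$. We define
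\[
a=\hat w_J,\quad b=\hat w-a,\quad t=\|Xb\|/\sqrt\kappa,\quad N=\|Q_JXD_b\|_*,\quad G=\Omega(a)-u^\top a\ge0 .
\]
By Proposition~\ref{prop:sub}(d), $u^\top a+\nu^\top Xb=\Omega(\hat w)\ge\Omega(a)+N$, that is, $N+G\le\nu^\top Xb$.

We first bound the entries of $b$ in terms of $G$. Let $c_0=(2K)^{-1/2}$ and $B=\{j\in J:|u_j|>c_0/2\}$. Since $\|u_J\|^2\le2K\|\nu\|^2$, we have $|B|\le C\|\nu\|^2\le s/2$. By (G1), $\pi_j(T)\ge c_0$ whenever $T\subset J$ and $j\in J\setminus T$. Repeated use of Proposition~\ref{prop:sub}(d) then gives $\Omega(a)\ge\Omega(a_B)+c_0\|a_{B^c}\|_1$, whereas $u^\top a\le\Omega(a_B)+\frac{c_0}2\|a_{B^c}\|_1$. Moreover, $J_0\setminus B$ has at least $s/2$ elements, and each of them satisfies $|a_j|\ge\|b\|_\infty$. Hence
\begin{equation}
\label{eq:G}
\|a_{B^c}\|_1\le CG,\qquad\|b\|_\infty\le CG/s .
\end{equation}
For $R$ large, the last term of Eq.~\eqref{eq:K1} is thus at most $G/2$, and $(1-C\delta)\kappa t\le N+G/2$. Together with Eq.~\eqref{eq:nu}, this gives
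\[
(1-C\delta)\kappa t+G/2\le N+G\le\nu^\top Xb\le\|\nu\|\sqrt\kappa\,t\le(1+C\delta)\kappa t .
\]
It follows that $G\le C\delta\kappa t$, that $N\le2\kappa t$, and that
\begin{equation}
\label{eq:nulow}
\|\nu\|\ge(1-C\delta)\sqrt\kappa\quad\text{if } t>0 .
\end{equation}
It also follows that $e=Xb-t\nu$ satisfies $\|e\|^2=\kappa t^2-2t\,\nu^\top Xb+t^2\|\nu\|^2\le C\delta\kappa t^2$. Finally, Eqs.~\eqref{eq:K2} and~\eqref{eq:G} give $\|b\|^2\le C\delta\kappa t^2$, because $\kappa\sqrt r\le s$.

We set $\tau=\lambda+t$ and $\Delta=\tau\|\nu\|$. By Eq.~\eqref{eq:nulow}, $\kappa t\tau\le2\Delta^2$, so
\begin{equation}
\label{eq:small}
\tau G+\|e\|^2+\|b\|^2\le C\delta\Delta^2 .
\end{equation}
The equation $y-X\hat w=\lambda\nu$ reads $X(w^*-a)+\sigma\xi=\tau\nu+e$. By (G1), we obtain
\begin{equation}
\label{eq:res}
\Big|\big(\|w^*-a\|_\Sigma^2+n\sigma^2\big)^{1/2}-\Delta\Big|\le C\sqrt\delta\,\Delta .
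\end{equation}

\subsection{The case $\tau>0$}

Let $\bar w=\bar w_\tau$ and $h=\bar w-a$. By Eq.~\eqref{eq:supp}, the set $J\cup\supp\bar w$ is small. We have $\Omega(\bar w)-\Omega(a)\ge\nu^\top Xh-G$. We multiply by $\tau$, substitute $\tau\nu=X(w^*-a)+\sigma\xi-e$, and use the bilinear form of (G1) with Eqs.~\eqref{eq:small} and~\eqref{eq:res}:
\[
\tau\big(\Omega(\bar w)-\Omega(a)\big)\ge(w^*-a)^\top\Sigma h-C\sqrt\delta\,\Delta\|h\|_\Sigma-\tau G .
\]
The optimality of $\bar w$ gives $\tau(\omega(\bar w)-\omega(a))\le(w^*-\bar w)^\top\Sigma h$. Subtracting and applying Proposition~\ref{prop:sparse}, we get
\begin{equation}
\label{eq:h}
\|h\|_\Sigma^2\le\tau G+C\sqrt\delta\,\Delta\|h\|_\Sigma+\delta\tau\|h\|_1 .
\end{equation}
Outside $B\cup\supp\bar w$, we have $h_j=-a_j$. Using $|B|\le C\|\nu\|^2$ and Eqs.~\eqref{eq:supp} and~\eqref{eq:G},
\[
\tau\|h\|_1\le C\tau G+C\big(\Delta+\|w^*-\bar w\|_\Sigma\big)\|h\|_\Sigma\le C\big(\Delta^2+\|h\|_\Sigma^2\big),
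\]
where the last step uses Eq.~\eqref{eq:small} and $\|w^*-\bar w\|_\Sigma\le C\Delta+\|h\|_\Sigma$. For $\delta$ small, Eq.~\eqref{eq:h} now yields $\|h\|_\Sigma\le C\sqrt\delta\,\Delta$. Since $\hat w-\bar w=b-h$, Eqs.~\eqref{eq:small} and~\eqref{eq:res} give
\[
\|\hat w-\bar w\|_\Sigma\le C\sqrt\delta\,\Delta,\qquad\big|\sqrt{\Phi(\tau)}-\Delta\big|\le C\sqrt\delta\,\Delta .
\]
This proves (i). As $\Delta=\tau\|\nu\|$, (ii) follows from Eq.~\eqref{eq:nu}, and (iii) from Eq.~\eqref{eq:nulow}.

\subsection{The case $\tau=0$}

Here $t=\Delta=G=0$. By Eqs.~\eqref{eq:small} and~\eqref{eq:res}, $\hat w=a=w^*=\bar w_0$ and $\sigma=0$, so (i)--(iii) hold. By Eq.~\eqref{eq:G}, $\supp w^*\subset B$, and thus $k\le C\|\nu\|^2$.

Let $\tau'>0$ and $h=w^*-\bar w_{\tau'}$. By Eq.~\eqref{eq:supp}, $w^*$ and $\bar w_{\tau'}$ are supported in a set of size at most $(1+K^3)k$. This set is small, and $\|h\|_1\le C\|\nu\|\|h\|_\Sigma$. By Eq.~\eqref{eq:bias}, Proposition~\ref{prop:sparse} and $X^\top\nu\in\partial\Omega(w^*)$,
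\[
\|h\|_\Sigma^2/\tau'\le\omega(w^*)-\omega(\bar w_{\tau'})\le\nu^\top Xh+\delta\|h\|_1\le(1+C\delta)\|\nu\|\,\|h\|_\Sigma .
\]
Hence the subgradient $\bar u=\Sigma h/\tau'\in\partial\omega(\bar w_{\tau'})$ satisfies $\bar u^\top\Sigma^{-1}\bar u\le(1+C\delta)\kappa$. As $\tau'\to0$, we have $\bar w_{\tau'}\to w^*$, and any limit point of $\bar u$ belongs to $\partial\omega(w^*)$. Therefore $k_\Sigma(w^*)\le(1+C\delta)\kappa$, which proves (iv). \qed

\end{document}
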